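\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Constant-Factor Bounds for Nested Convex Body Chasing\\ beyond $\ell_p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a $d$-dimensional normed space, and let $\hat R(X)$ be the optimal competitive ratio for chasing nested convex sets in $X$. Papazov proved that $\hat R(X)=\Omega(d^{1/6})$. We prove that $\hat R(X)=\Omega(\sqrt d\,\vr(X))$, where $\vr(X)\ge1$ is the volume ratio. The exponent $1/2$ is optimal. Our main result is a converse that holds in every norm. If $F_k$ is the movement forced by the best tree of $k$ binary cuts of equal margin, then
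\[
\max_{k\le d}F_k\le\hat R(X)\le C\max_{k\le d}F_k\log^6(ed/k).
\]
The loss depends on $d/k$ only, so the bounds match up to a constant whenever $F_k/F_d$ is bounded by a constant times a positive power of $k/d$. This determines the order of $\hat R$ for all Schatten norms and all unconditional norms of cotype 2, and it recovers the recent solution for $\ell_p$ norms.

We also show that the exact threshold for deterministic nested ball chasing in metric spaces is Assouad dimension one.
\end{abstract}

\section{Introduction and Related Work}

Let $X=(\R^d,\|\cdot\|)$ have unit ball $B$ and dual unit ball $B^*$. In nested Convex Body Chasing (CBC), a player starts at $x_0=0$ and is shown nonempty closed convex sets $K_1\supseteq\dots\supseteq K_T$, one at a time. It answers $K_t$ with a point $x_t\in K_t$ and pays $\sum_t\|x_t-x_{t-1}\|$, whereas the offline optimum is $\dist(0,K_T)$. We write $\hat R_T(X)$ for the best competitive ratio on sequences of length at most $T$, and $\hat R(X)=\hat R_\infty(X)$ when the length is unrestricted. Randomization does not help, since a player can move to its expected position.

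CBC was introduced by \citet{FL}, and its nested form by \citet{BBEKU}. The constructions of \citet{FL} and \citet{BKLLS} give the lower bound $\Omega(\max\{\sqrt d,d^{1-1/p}\})$ in $\ell_p^d$. The latter paper matched it up to logarithms, and \citet{CLW} recently removed those logarithms.

For arbitrary norms, \citet{Sellke} gave a $d$-competitive algorithm. \citet{Chr} proved an $\Omega(d)$ lower bound in every norm, but with requests that are not nested. In the nested problem, \citet[Theorem 1.2]{Pap} proved $\hat R(X)=\Omega(d^{1/6})$ by transferring the cube construction along an isomorphism. Inserting the $O(d^{2/3})$ bound of \citet{FNY} on the Banach--Mazur distance to the cube improves this to $\Omega(d^{1/3})$.

The following definition describes adversaries of the Friedman--Linial type without reference to coordinates.

\begin{definition}
An \emph{$s$-tree of depth $k$} in $W\subseteq X$ consists of points $y_\eps\in W$, $\eps\in\{\pm1\}^k$, and pairs $(v_t,a_t)\in B^*\times\R$ depending only on $\eps_1,\dots,\eps_{t-1}$, such that
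\[
\eps_t\big(\ip{v_t}{y_\eps}-a_t\big)\ge s\qquad\text{for all $\eps$ and all $t\le k$.}
\]
Let $\dep_s(W)$ be the largest such depth, with $\dep_s(\emptyset)=-1$. Set
\[
L(s)=\dep_s(B),\qquad F_k=F_k(X)=k\cdot\sup\{s:L(s)\ge k\}.
\]
\end{definition}

The depth is the sequential fat-shattering dimension of \citet{RST}. \citet{MG} have already used it for lower bounds on movement.

\paragraph{Our Results.}
Throughout, $c,C>0$ are absolute constants unless a subscript is shown, and $|\cdot|$ is the Euclidean norm. The volume ratio is $\vr(X)=(\vol B/\vol\mathcal E)^{1/d}\ge1$, where $\mathcal E\subseteq B$ is the John ellipsoid. We first obtain the optimal exponent in Papazov's theorem.

\begin{theorem}\label{lower}
Every $d$-dimensional normed space satisfies $\hat R(X)\ge F_d(X)\ge c\sqrt d\,\vr(X)$.
\end{theorem}

Our main theorem bounds the power of all adversaries by that of trees.

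\begin{theorem}\label{main}
Let $X$ be any $d$-dimensional normed space, let $T\in\mathbb N\cup\{\infty\}$, and let $m=\min\{d,T\}$. Then
\[
\max_{1\le k\le m}F_k(X)\ \le\ \hat R_T(X)\ \le\ C\max_{1\le k\le m}F_k(X)\log^6\frac{em}{k}.
\]
\end{theorem}

In particular, for every norm and every $\alpha>0$,
\[
\max_{k\le d}\frac{F_k(X)}{k^\alpha}\ \le\ \sup_T\frac{\hat R_T(X)}{\min\{d,T\}^\alpha}\ \le\ C_\alpha\max_{k\le d}\frac{F_k(X)}{k^\alpha}.
\]
So a power-law bound for trees of depth at most $d$ extends to all nested sequences, with only a constant loss.

A norm is \emph{unconditional} if it is invariant under changes of sign of the coordinates. For such norms, volumes can replace trees. Let $X_I$ be the subspace spanned by a nonempty set $I$ of coordinates.

\begin{theorem}\label{uncond}
If $X$ is unconditional and $0<\alpha\le1$, then
\[
c\max_I\sqrt{|I|}\,\vr(X_I)\ \le\ \hat R(X)\ \le\ C_\alpha\max_I\,(d/|I|)^\alpha\sqrt{|I|}\,\vr(X_I).
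\]
\end{theorem}

Taking $\alpha=1/2$ gives $\hat R(X)=\Theta(\sqrt d\,\vr(X))$ whenever $\vr(X_I)=O(\vr(X))$ for all $I$. Since $\vr(\ell_p^d)=\Theta(\max\{1,d^{1/2-1/p}\})$, this recovers the ratios of \citet{CLW}. The volume ratio is bounded by a function of the cotype 2 constant \citep{BM}, so we also get $\hat R(X)=\Theta(\sqrt d)$ for every unconditional norm with bounded cotype 2 constant. Theorem~\ref{main} applies to matrix norms as well.

\begin{theorem}\label{schatten}
For the Schatten $p$-norm on real $n\times n$ matrices, $\hat R(S_p^n)=\Theta(\max\{n,n^{3/2-1/p}\})$, uniformly in $1\le p\le\infty$.
\end{theorem}

Our algorithms come from the minimax theorem, and we make no claim about running time. We do not determine $\hat R(X)$ up to a constant for every norm: some logarithmic factor is necessary in Theorem~\ref{main} (Remark~\ref{necessary}), and we have not optimized its exponent.

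Finally, \citet{Pap} showed that deterministic nested ball chasing can have infinite competitive ratio in metric spaces of any sufficiently large Assouad dimension. We find the exact range.

\begin{theorem}\label{assouad}
Deterministic nested ball chasing has finite competitive ratio in every metric space of Assouad dimension less than $1$. For every $\rho\ge1$, it has infinite ratio in some countable metric space of Assouad dimension $\rho$.
\end{theorem}

\section{Lower Bounds through Trees}

Given an $s$-tree of depth $k$ in $B$, draw $\eps$ uniformly and request
\[
K_t=B\cap\{x:\eps_i(\ip{v_i}{x}-a_i)\ge s\text{ for all }i\le t\}.
\]
The two possibilities for $K_t$ are at distance at least $2s$, so each round costs at least $s$ in expectation. The offline cost is at most $1$. Hence $\hat R_k(X)\ge F_k$, which is the lower bound in Theorem~\ref{main}.

The points of an $s$-tree are $2s$-separated, so bounded sets have finite depth. Joining two trees at a new root gives the following \emph{splitting property}: if $W$ is bounded and nonempty, $v\in B^*$ and $a\in\R$, then at least one of $W\cap\{v\le a-s\}$ and $W\cap\{v\ge a+s\}$ has smaller depth than $W$.

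The next lemma combines the determinant exchange used for volumetric spanners \citep{BMV} with a counting argument in the style of \citet{Lit}.

\begin{lemma}\label{cover}
Let $n=2d$. There is a linear map $A:X\to\R^n$ with $\|x\|\le|Ax|$ such that, whenever $L(s)<d$, the set $A(B)$ is covered by at most $11^n$ axis-parallel cubes of side $2s$.
\end{lemma}

\begin{proof}
Choose $f_1,\dots,f_n\in B^*$ maximizing the determinant of $S=\sum_if_if_i^\top$, and let $Ax=(\ip{f_i}{x})_i$. The numbers $f_i^\top S^{-1}f_i$ sum to $d$, so one of them is at most $1/2$. For that index put $S'=S-f_if_i^\top\preceq S$. For every $v\in B^*$,
\[
\det S\ge\det(S'+vv^\top)=\det S'\,(1+v^\top S'^{-1}v)\ge\tfrac12\det S\,(1+v^\top S^{-1}v).
\]
Thus $v^\top S^{-1}v\le1$, and Cauchy--Schwarz gives $\|x\|\le|Ax|$.

Let $z(x)=\lfloor Ax/2s\rfloor\in\mathbb Z^n$. Let $W$ be the set of $x\in B$ for which $z(x)$ lies in one fixed class modulo $2\mathbb Z^n$. For a nonempty $U\subseteq W$ and an index $i$, let $a$ be the least integer such that $U\cap\{z_i\le a\}$ has the same depth as $U$. Then $U\cap\{z_i<a\}$ has smaller depth. So does $U\cap\{z_i>a\}$, by the splitting property, because distinct values of $z_i$ on $W$ differ by at least $2$.

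To encode $z(x)$, start with $U=W$ and $i=1$. Record whether $z_i(x)$ is less than, equal to, or greater than $a$, and restrict $U$ accordingly. In the case of equality, pass to the next index. Each inequality lowers the depth, so the procedure ends within $n+d$ steps. Summing over the classes, $z$ takes at most $2^n3^{n+d}\le11^n$ values on $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $s>F_d/d$, so that $L(s)<d$. The ellipsoid $\mathcal E'=\{x:|Ax|\le1\}$ lies in $B$. By Lemma~\ref{cover}, at most $11^{2d}$ translates of $2s\sqrt{2d}\,\mathcal E'$ cover $B$. Hence $\vr(X)\le242\,s\sqrt{2d}$. Now let $s$ decrease to $F_d/d$.
\end{proof}

\section{Upper Bounds through Posterior Tracking}

By minimax, it will suffice to play against a known distribution of request sequences. This step is familiar from online learning; see, for example, \citet{BDKP}. The player considers the posterior law of a point in the last request, and it stays inside a central region of that law.

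For a finitely supported probability measure $\mu$ with mean $\bar\mu$, write $\mu(f)=\int f\,d\mu$ and
\[
w_\mu(v)=\int\ip v{y-\bar\mu}_+\,d\mu(y)=\frac12\int|\ip v{y-\bar\mu}|\,d\mu(y).
\]
For $\lambda\ge0$, let $D_\mu(\lambda)$ be the compact convex set with support function $\ip v{\bar\mu}+\lambda w_\mu(v)$. These sets increase with $\lambda$. The support function of $D_\mu(1)$ is $\int\max\{\ip vy,\ip v{\bar\mu}\}\,d\mu(y)$, so $D_\mu(1)$ lies in the convex hull of $\supp\mu$.

\begin{definition}
Let $0<\delta\le1/2$ and $r>0$. A pair $(\mu,\nu)$ is a \emph{$(\delta,r)$-jump} if some $v\in B^*$ satisfies
\[
|\ip v{\bar\nu-\bar\mu}|+\big(w_\mu(v)-w_\nu(v)\big)_+>\delta w_\mu(v)+r.
\]
A \emph{posterior sequence} is the sequence of conditional laws $\mu_i$ of a $B$-valued random variable $Y$ along a finite filtration $(\F_i)$ of a finite probability space. Let $N(\delta,r)$ be the supremum, over posterior sequences, of the expected number of $i$ for which $(\mu_{i-1},\mu_i)$ is a $(\delta,r)$-jump.
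\end{definition}

If $(\mu,\nu)$ is not a jump, then $w_\mu\le2w_\nu+2r$ on $B^*$. Comparing support functions then gives
\begin{equation}\label{inclusion}
D_\mu(\lambda)\subseteq D_\nu(\lambda+2\delta)+2rB\qquad(0\le\lambda\le1).
\end{equation}

Our player keeps one center at each scale and resets the finer centers when a coarser one moves. \citet{CLW} use such a hierarchy too, with centers defined by perturbed projections.

\begin{lemma}\label{track}
Let $s>0$ and $r_j=2^js$ for $j\in\mathbb Z$, and let $\delta_j>0$ satisfy $\sum_j\delta_j\le1/2$. Then $\hat R_T(X)\le4(V+1)$, where
\[
V=1+12\sum_{j\in\mathbb Z}r_j\min\{T,N(\delta_j,r_j)\}.
\]
\end{lemma}

\begin{proof}
\textbf{A Known Distribution.}
Fix a finitely supported distribution on nested sequences in $B$ of length at most $T$. Repeat last requests so that all lengths agree. Choose a point $Y$ in the last request of each sequence, and let $\mu_t$ be its law given $K_1,\dots,K_t$. Then $D_{\mu_t}(1)\subseteq K_t$.

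Put $\lambda_j=2\sum_{i>j}\delta_i\le1$, and fix $J$ with $r_J\ge4$. Each level $j\le J$ stores a measure $\nu_j$ and a point $c_j$. We maintain three properties:
\begin{itemize}
\item $c_j\in D_{\nu_j}(\lambda_j)$;
\item $\|c_j-c_{j+1}\|\le2r_{j+1}$ for $j<J$;
\item $c_j$ is the player's position for all sufficiently negative $j$.
\end{itemize}
At time $1$, every level stores $\mu_1$ and $\bar\mu_1$, and the player pays at most $1$.

At a later time $t$, call level $j$ \emph{alerted} if $(\nu_j,\mu_t)$ is a $(\delta_j,r_j)$-jump. Level $J$ is never alerted. If no level is alerted, then \eqref{inclusion} with $j\to-\infty$ shows that $x_{t-1}\in D_{\mu_t}(1)$, and the player stays. Otherwise, let $j$ be the highest alerted level. By \eqref{inclusion} at level $j+1$, there is $x_t\in D_{\mu_t}(\lambda_j)$ within $2r_{j+1}$ of $c_{j+1}$. Move there, and store $\mu_t$ and $x_t$ at all levels $i\le j$. The three properties persist. Since $\|x_{t-1}-c_{j+1}\|\le4r_{j+1}$, the move costs at most $12r_j$.

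The successive times at which level $j$ is overwritten, capped at the final time, are stopping times. The laws $\mu_t$ at these times therefore form a posterior sequence. It has a jump whenever $j$ is the highest alerted level. Hence the expected cost is at most $V$.

\medskip\noindent\textbf{Removing the Distribution.}
A deterministic algorithm for requests in $B$ assigns to each history a point of its last request. These algorithms form a product of compact convex sets, and the cost on each sequence is continuous and convex. By the minimax theorem, for each finite family of sequences some algorithm pays at most $V$ on all of them. By compactness, one algorithm pays at most $V$ on every sequence.

\medskip\noindent\textbf{Doubling.}
We finish as in \citet{BBEKU}. Stay at $0$ while it is feasible. Afterwards, chase $K_t\cap\varrho B$, where $\varrho\in2^{\mathbb Z}$ is least with $\varrho\ge\dist(0,K_t)$, and restart from $0$ when $\varrho$ changes. A phase costs at most $(V+1)\varrho$, and the radii sum to at most $4\dist(0,K_T)$.
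\end{proof}

We prove two bounds on the number of jumps in the next section. The first serves at large scales and does not involve the dimension. The second serves at small scales.

\begin{lemma}\label{coarse}
With $G(u)=\sup_{t\ge u}tL(t)$,
\[
rN(\delta,r)\le\frac C{\delta^2}\sum_{i\ge0}\Big(i+\log\frac1\delta\Big)\,G\Big(\frac{2^i\delta r}{144}\Big).
\]
\end{lemma}

\begin{lemma}\label{fine}
If $L(s)<d$ and $0<r\le s$, then $N(\delta,r)\le C\delta^{-4}d\log(2s/r)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $M=\max_{k\le m}F_k\log^6(em/k)\ge F_1=1$, and let $s=2M/m$. Then $L(s)<m$. If $u\ge s$ and $k=L(u)\ge1$, then $uk\le F_k\le M$, so $m/k\ge2u/s$. It follows that
\[
G(u)\le M\log^{-6}(2eu/s)\qquad(u\ge s).
\]
Apply Lemma~\ref{track} with $\delta_j=\frac1{20}(1+|j|)^{-5/4}$. There is an absolute $j_0\ge1$ such that $\delta_jr_j/144\ge2^{j/2}s$ for $j\ge j_0$. For these $j$, Lemma~\ref{coarse} gives
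\[
r_jN(\delta_j,r_j)\le CMj^{5/2}\sum_{i\ge0}(i+j)^{-5}\le CMj^{-3/2}.
\]
For $j<j_0$, use the bound $T$ if $m=T$. Otherwise use Lemma~\ref{fine} with $r=\min\{r_j,s\}$, noting that $N$ is nonincreasing in $r$. Either way, the $j$th term is at most $CM2^j(1+|j|)^6$. Both series converge, so $V\le CM$.
\end{proof}

\section{Counting the Jumps}

\subsection{Large Scales}

We use the ghost samples of sequential symmetrization \citep{RST}, together with a randomized form of the experts of \citet{BPS}.

\begin{proof}[Proof of Lemma~\ref{coarse}]
\textbf{Witnesses.}
Let $v$ witness a jump $(\mu,\nu)$. Put $\ell=\ip v{\cdot-\bar\mu}$, $w=\mu(\ell_+)=\mu(\ell_-)$, and $q=\max_\pm|\nu(\ell_\pm)-w|$. Then $|\nu(\ell)|\le2q$ and $w_\nu(v)\ge\min_\pm\nu(\ell_\pm)\ge w-q$. Hence $3q>\delta w+r$. Let $\eps=\delta/12$, so that $(1+\eps)^3\le1+\delta/3$. After replacing $\ell$ by $-\ell$ if necessary,
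\[
\mu(\ell_+)-(1+\eps)^3\nu(\ell_+)>r/3
\qquad\text{or}\qquad
\nu(\ell_+)-(1+\eps)^3\mu(\ell_+)>r/3.
\]

Fix a posterior sequence, and let $N$ be the expected number of jumps of the first kind. Let $\ell_i$ be an $\F_i$-measurable witness if step $i$ is such a jump, and let $\ell_i=0$ otherwise. Given the whole original outcome, draw independent $\ell_i'$, each from the conditional law of $\ell_i$ given $\F_{i-1}$. Then
\[
\E\,\ell_i(Y)_+=\E\,\mu_i((\ell_i)_+),\qquad \E\,\ell'_i(Y)_+=\E\,\mu_{i-1}((\ell_i)_+),
\]
and therefore
\begin{equation}\label{ghost}
Nr/3\le\E\sum_i\big[\ell_i'(Y)_+-(1+\eps)^3\ell_i(Y)_+\big].
\end{equation}
For jumps of the second kind, the argument is the same with $\ell_i$ and $\ell_i'$ exchanged.

\medskip\noindent\textbf{One Threshold.}
Fix $u>0$ and $0<p\le1/2$. Put $a(z)=\mathbf 1[z\ge(1+\eps)u]$ and $b(z)=\mathbf 1[z>u]$. We claim that
\begin{equation}\label{threshold}
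\E\Sigma\le\frac3\eps\Big(L(\eps u/2)\log\frac1p+4pN\Big),
\quad\text{where }\Sigma=\sum_i\big[a(\ell'_i(Y))-(1+\eps)b(\ell_i(Y))\big].
\end{equation}

Consider the following online procedure, which labels affine functions by $0$ or $1$. It keeps a set $W$, initially $B$. The zero function gets label $0$, as does every function once $W$ is empty. For any other $\ell$, let
\[
W^0=W\cap\{\ell\le u\},\qquad W^1=W\cap\{\ell\ge(1+\eps)u\}.
\]
By the splitting property, some $W^g$ has smaller $(\eps u/2)$-depth than $W$. With probability $p$, output $g$ and replace $W$ by $W^g$. Otherwise, output $1-g$ and keep $W$.

Fix $y\in B$ and an input with $Q$ nonzero functions. Consider the run that replaces $W$ exactly when $y\in W^g$. It keeps $y\in W$, so it makes at most $L(\eps u/2)$ replacements. Its probability is thus at least $p^{L(\eps u/2)}(1-p)^Q$. In this run the label of each $\ell$ lies between $a(\ell(y))$ and $b(\ell(y))$.

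Now feed the procedure the pairs $\{\ell_i,\ell_i'\}$ in turn, each pair in a uniformly random order, and call their labels $z_i,z_i'$. Given $\F_{i-1}$ and all auxiliary randomness from earlier steps, $\ell_i$ and $\ell_i'$ are independent and identically distributed. So $(z_i,z_i')$ is conditionally exchangeable. For $\eta=\eps/3$,
\[
\tfrac12\big(e^\eta+e^{-\eta(1+\eps)}\big)=e^{-\eta\eps/2}\cosh\big(\eta(1+\eps/2)\big)\le1.
\]
Consequently $\E\exp\big(\eta\sum_i(z_i'-(1+\eps)z_i)\big)\le1$. Keeping only the run associated with $y=Y$, we get
\[
\E\big[p^{L(\eps u/2)}(1-p)^Qe^{\eta\Sigma}\big]\le1.
\]
Jensen's inequality, $\E Q=2N$ and $-\log(1-p)\le2p$ now give \eqref{threshold}.

\medskip\noindent\textbf{Summing over Thresholds.}
Let $u_l=\frac r6(1+\eps)^l$, and let $a_l,b_l$ be the functions above for $u=u_l$. For all real $z$,
\[
z_+\le\frac r5\mathbf 1[z>0]+\sum_{l\ge0}\eps u_{l+1}a_l(z),
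\qquad
\sum_{l\ge0}\eps u_{l+1}b_l(z)\le(1+\eps)^2z_+.
\]
Take $p_l=\frac\eps{100}(1+\eps)^{-2l}$, so that $12\sum_lu_{l+1}p_l\le r/30$. Then \eqref{ghost} and \eqref{threshold} yield
\[
\frac{Nr}3\le\frac{Nr}5+\frac{Nr}{30}+3\sum_{l\ge0}u_{l+1}L(\eps u_l/2)\log\frac1{p_l}.
\]
For each $i\ge0$, at most $C/\delta$ indices $l$ satisfy $2^i\le(1+\eps)^l<2^{i+1}$. For each of them, $u_{l+1}L(\eps u_l/2)\le(C/\delta)G(2^i\delta r/144)$ and $\log(1/p_l)\le C(i+\log(1/\delta))$. This proves the lemma.
\end{proof}

\subsection{Small Scales}

A jump may reveal very little information about $Y$, since it can be caused by a set of tiny probability. We therefore need a potential other than entropy. We use the functional by which \citet{CEK} construct moment measures, and we show that it detects every jump at a rate independent of the dimension.

Let $\mu$ be a probability measure on $\R^n$ whose support is finite and affinely spans $\R^n$. For $\varphi:\supp\mu\to\R$, put
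\[
\psi(\xi)=\max_{y\in\supp\mu}\{\ip\xi{y-\bar\mu}-\varphi(y)\},\qquad
J_\mu(\varphi)=\mu(\varphi)-\log\int_{\R^n} e^{-\psi},\qquad
\Psi(\mu)=\inf_\varphi J_\mu(\varphi).
\]
Adding an affine function to $\varphi$ translates the graph of $\psi$ and leaves $J_\mu$ unchanged.

The infimum is attained. Indeed, we may normalize so that $\min\psi=\psi(0)=0$. Then $\varphi\ge0$, and $\psi(\xi)\ge(c_\mu|\xi|-\max\varphi)_+$ because $\bar\mu$ is interior to the convex hull of the support. Hence $J_\mu(\varphi)\ge c_\mu\max\varphi-n\log(1+\max\varphi)-C_\mu$, and normalized minimizing sequences are bounded.

Choose a minimizer $\varphi_\mu$, now normalized so that $f=e^{-\psi}$ is a probability density with barycenter $0$. Then $\Psi(\mu)=\mu(\varphi_\mu)$. Differentiating $J_\mu$ in $\varphi(y)$ shows that the region where $y$ attains the maximum has $f$-measure $\mu(\{y\})$. There $\nabla\psi=y-\bar\mu$, so
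\begin{equation}\label{tv}
\frac12\int|\partial_uf|=w_\mu(u)\qquad(u\in\R^n).
\end{equation}

\begin{lemma}\label{gap}
Let $\nu$ be a probability measure whose support lies in $\supp\mu$ and affinely spans $\R^n$. Then $\gamma:=\nu(\varphi_\mu)-\Psi(\nu)\ge0$. If moreover $0<\delta\le1/2$ and some $u\in\R^n$ satisfies
\begin{equation}\label{reljump}
|\ip u{\bar\nu-\bar\mu}|+\big(w_\mu(u)-w_\nu(u)\big)_+>\delta w_\mu(u),
\end{equation}
then $\gamma\ge c\delta^4$.
\end{lemma}

\begin{proof}
Write $\Delta=\bar\nu-\bar\mu$, $w=w_\mu(u)$ and $\ell=\ip u{\cdot-\bar\mu}$. For $t\ge0$, evaluate $J_\nu$ at $\varphi_\mu+t\ell_+$. Since $t\ell_+$ dominates both $0$ and $t\ell$,
\begin{equation}\label{test}
\gamma\ge\log\int e^{\ip\xi\Delta}\max\{f(\xi),f(\xi-tu)\}\,d\xi-t\nu(\ell_+).
\end{equation}
Let $\xi$ have density $f$, and put $Z=\ip\xi\Delta$ and $\kappa=\E Z_+=\E Z_-$. Taking $t=0$ and using $e^z\ge1+z+z_+^2/2$ gives $\gamma\ge\log(1+\kappa^2/2)\ge0$. It remains to treat the case in which \eqref{reljump} holds and $\kappa\le\delta^2/1000$. Here $u\ne0$, so $w>0$.

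Let $O(t)=\int\min\{f(\xi),f(\xi-tu)\}\,d\xi$. By \eqref{tv}, $O(t)\ge1-tw$ and $O'(0^+)=-w$. Marginals of log-concave functions are log-concave (Pr\'ekopa's theorem), so $O$ is log-concave. Thus
\[
1-tw\le O(t)\le e^{-tw}.
\]
For indicators of convex bodies, this estimate is due to \citet{Sch}.

Take $t=1/(4w)$. The laws of $\xi$ and $\xi+tu$ are within $1/4$ in total variation. Markov's inequality gives $\Pr(|Z|\le8\kappa)\ge3/4$, and hence $\Pr(|Z+t\ip u\Delta|\le8\kappa)\ge1/2$. The two events intersect, so
\[
|\ip u\Delta|\le64\kappa w\le\delta w/8.
\]
By \eqref{reljump}, it follows that $\nu(\ell_+)\le w_\nu(u)+|\ip u\Delta|\le(1-3\delta/4)w$.

Finally, take $t=x/w$ with $x=\delta/4$. Since $e^z\ge1-z_-$, the integral in \eqref{test} is at least
\[
2-O(t)-2\kappa-t|\ip u\Delta|\ \ge\ 1+x-x^2/2-2\kappa-\delta x/8.
\]
Using $\log(1+y)\ge y-x^2/2$ for $0\le y\le x$, we conclude that $\gamma\ge5\delta x/8-x^2-2\kappa\ge\delta^2/11$.
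\end{proof}

\begin{proof}[Proof of Lemma~\ref{fine}]
Fix a posterior sequence $\mu_0,\dots,\mu_h$. By appending a step, we may assume that $\F_h$ determines $Y$. Let $A$ and $n=2d$ be as in Lemma~\ref{cover}. Let $\sigma$ be uniform on $\{\pm r\}^n$, and let $\pi_i$ be the convolution of $\sigma$ with the image of $\mu_i$ under $A$.

\medskip\noindent\textbf{The Potential Drop.}
Since $\|x\|\le|Ax|$, each $v\in B^*$ equals $A^\top u$ for some $|u|\le1$. For this $u$,
\[
w_{\mu_i}(v)\le w_{\pi_i}(u)\le w_{\mu_i}(v)+r/2.
\]
So if $(\mu_{i-1},\mu_i)$ is a $(\delta,r)$-jump, then $(\pi_{i-1},\pi_i)$ satisfies \eqref{reljump}. The measures $\pi_i$ form a martingale, so their supports decrease and $\E\,\pi_i(\varphi_{\pi_{i-1}})=\E\,\Psi(\pi_{i-1})$. By Lemma~\ref{gap}, the expected number of jumps is at most $C\delta^{-4}\,\E[\Psi(\pi_0)-\Psi(\pi_h)]$.

\medskip\noindent\textbf{The Range of the Potential.}
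The measure $\pi_h$ is a translate of $\sigma$. The functional $J_\sigma$ is convex by Pr\'ekopa's theorem and is invariant under changes of sign of the coordinates. So a constant function minimizes it, and $\Psi(\pi_h)=n\log(r/2)$.

The support of $\pi_0$ lies in the symmetric convex body $Q=A(B)+[-s,s]^n$, and $\vol Q\le(44s)^n$ by Lemma~\ref{cover}. Let $h_Q$ be its support function. Taking $\varphi=0$ and using the symmetry of $Q$, we get
\[
\Psi(\pi_0)\le-\log\int e^{\ip\xi{\bar\pi_0}-h_Q(\xi)}\,d\xi\le-\log\int e^{-h_Q}=-\log(n!\vol Q^\circ).
\]
\citet{BM} proved that $n!\vol Q\vol Q^\circ\ge c^n$ for every symmetric convex body in $\R^n$. Hence $\Psi(\pi_0)\le n\log(Cs)$, and the lemma follows.
\end{proof}

\section{Tight Ratios for Unconditional and Schatten Norms}

To apply Theorem~\ref{main}, we need upper bounds on $F_k$. By a \emph{walk} we mean a sum $Z=\sum_{t\le k}\eps_tv_t$ with independent uniform signs, where $v_t\in B^*$ depends only on $\eps_1,\dots,\eps_{t-1}$.

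\begin{lemma}\label{local}
If fewer than $e^{k/8}$ translates of a bounded set $Q$ cover $B$, then
\[
F_k\le4\sup_{\text{walks }Z}\E\sup_{y\in Q}\ip Zy.
\]
\end{lemma}

\begin{proof}
Consider the $2^k$ points of an $s$-tree of depth $k$ in $B$. By induction on $k$ and the splitting property, a subset of them of depth at most $h$ has at most $\sum_{i\le h}\binom ki$ elements. For $h=\lfloor k/4\rfloor$, Hoeffding's inequality bounds this by $2^ke^{-k/8}$. So some translate of $Q$, and hence $Q$ itself, contains an $s$-tree of depth $h+1$. The functionals of that tree, followed by zeros, define a walk with $\E\ip Z{y_\eps}\ge(h+1)s\ge ks/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{uncond}]
A tree in $X_I$ is also a tree in $X$, so the lower bound follows from Theorem~\ref{lower}. For the upper bound, let $R$ be the maximum on the right-hand side and put $R_I=R(|I|/d)^\alpha$. In this proof $C$ may depend on $\alpha$, and vectors are multiplied coordinatewise.

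\medskip\noindent\textbf{Choosing Weights.}
We claim that each $I$ has positive weights $\omega=\omega^I$ with
\begin{equation}\label{weights}
\|x\|\le|\omega x|\quad\text{and}\quad\|\omega x\|_1\le CR_I\|x\|\qquad(x\in X_I).
\end{equation}
Let $q=|I|$. The John ellipsoid of $X_I$ is invariant under changes of sign, so we may rescale the coordinates to make it the Euclidean ball. The semi-axis vectors $a$ of inscribed coordinate ellipsoids form a convex set, on which $\prod_i a_i$ is maximal at $(1,\dots,1)$. Hence they satisfy $\sum_ia_i\le q$. Next, as in Lozanovskii's factorization, let $u$ maximize $\prod_iu_i$ over positive vectors in the unit ball of $X_I$. First-order optimality gives $\sum_i|x_i|/u_i\le q\|x\|$.

Let $H$ index the $\lceil q/2\rceil$ largest entries of $u$, and let $u^*=\min_{i\in H}u_i$. The unit ball of $X_H$ contains $[-u^*,u^*]^H$, while the semi-axes of its John ellipsoid have geometric mean at most $2$. Therefore $cqu^*\le\sqrt{|H|}\,\vr(X_H)\le R_I$. This gives \eqref{weights} on the coordinates with $u_i\le u^*$, which make up more than half of $I$.

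Repeating on the remaining coordinates partitions $I$ into sets $I_0,I_1,\dots$, where \eqref{weights} holds on $I_j$ with constant $C2^{-\alpha j}R_I$. Multiply the weights on $I_j$ by $C2^{\alpha j/2}$. The triangle inequality and Cauchy--Schwarz now prove the claim. From here on, scale the coordinates so that the weights for $I=\{1,\dots,d\}$ equal $1$.

\medskip\noindent\textbf{Covering the Ball.}
Fix $k\le d$, and put $D=d/k$ and $\lambda=\log(eD)$. For $0<h\le d$, at most $(4ed/h)^h$ integer vectors have $\ell_1$ norm at most $h$. This is less than $e^{k/8}$ for $h=ck/\lambda$. Round the coordinates of each point of $B$ toward zero to multiples of $b=CR\lambda/k$. By \eqref{weights}, fewer than $e^{k/8}$ rounded points occur. So Lemma~\ref{local} applies to $Q=B\cap[-b,b]^d$. Every $y\in Q$ has $\|y\|_1\le CR$ and $|y|\le CR\sqrt{\lambda/k}$.

\medskip\noindent\textbf{Bounding the Square Function.}
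For a walk $Z$, let $S_i=(\sum_tv_{t,i}^2)^{1/2}$. By the first inequality in \eqref{weights}, $|S|^2\le k$ and $\sum_{i\in I}(S_i/\omega_i^I)^2\le k$ for every $I$. Given $y\in Q$, let $I$ index its $\lceil\sqrt{kd}\rceil$ largest coordinates in absolute value. Then
\[
\sum_{i\notin I}S_i|y_i|\le\sqrt k\,\|y\|_1/\sqrt{|I|}\le CRD^{-1/4}.
\]
On $I$, use $S_i\le\tau\omega_i^I+S_i^2/(\tau\omega_i^I)$ and Cauchy--Schwarz to get
\[
\sum_{i\in I}S_i|y_i|\le C\tau RD^{-\alpha/2}+bk/\tau.
\]
With $\tau=D^{\alpha/4}$, we obtain $\sum_iS_i|y_i|\le CR\lambda D^{-\alpha/4}$ for every outcome and every $y\in Q$.

\medskip\noindent\textbf{Bounding the Walk.}
For $j\in\mathbb Z$, let $Z_i^{(j)}$ be the $i$th coordinate of the walk, stopped just before its square function exceeds $2^j$. This is a martingale, because $v_t$ is predictable. Burkholder's inequality gives $\E(Z_i^{(j)})^4\le C\,\E\min\{S_i,2^j\}^4$. Since $Z_i=Z_i^{(j)}$ when $S_i\le2^j$, we have, reading $0/0$ as $0$,
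\[
\E\frac{Z_i^4}{S_i^2}\le C\sum_{j\in\mathbb Z}4^{-j}\,\E\min\{S_i,2^j\}^4\le C\,\E S_i^2.
\]
Now use $|Z_i|\le\theta S_i+Z_i^2/(\theta S_i)$ with $\theta=D^{\alpha/8}$. By Cauchy--Schwarz,
\[
\E\sup_{y\in Q}\ip Zy\le C\theta R\lambda D^{-\alpha/4}+\frac{C\sqrt k}\theta\sup_{y\in Q}|y|\le CR\lambda D^{-\alpha/8}.
\]
Thus $F_k\log^6(ed/k)\le CR\lambda^7D^{-\alpha/8}\le CR$, and Theorem~\ref{main} finishes the proof.
\end{proof}

For Schatten norms we use three standard facts.
\begin{itemize}
\item Sudakov's inequality: a bounded set $K$ can be covered by $\exp(Cg^2/t^2)$ Euclidean balls of radius $t$, where $g=\E\sup_{y\in K}\ip\Gamma y$ and $\Gamma$ is a standard Gaussian vector.
\item A standard Gaussian $n\times n$ matrix has expected operator norm at most $2\sqrt n$.
\item For $2\le q<\infty$, the Schatten norm satisfies $\frac12(\|x+y\|_q^2+\|x-y\|_q^2)\le\|x\|_q^2+(q-1)\|y\|_q^2$ \citep{BCL}.
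\end{itemize}

\begin{proof}[Proof of Theorem~\ref{schatten}]
Here $d=n^2$. First let $p\le2$, where Theorem~\ref{lower} gives the lower bound. Use the normalized trace $\frac1n\operatorname{tr}$ in the norms and in the pairing, so that $\|x\|_p$ increases with $p$. Since $B\subseteq\{\|x\|_1\le1\}$, the first two facts cover $B$ by $\exp(Cd/t^2)$ balls of $\|\cdot\|_2$-radius $t$. So Lemma~\ref{local} applies to
\[
Q=\{y:\|y\|_p\le2,\ \|y\|_2\le C\sqrt{d/k}\}.
\]
Let $1/q=1/(2p)+1/4$. H\"older's inequality gives $\|y\|_q\le C(d/k)^{1/4}$ on $Q$. The conjugate exponent $q'$ lies in $[2,4]$, and $\|v\|_{q'}\le1$ on $B^*$. By the third fact, $\E\|Z\|_{q'}^2\le3k$ for every walk. Hence $F_k\le C\sqrt d\,(k/d)^{1/4}$, and Theorem~\ref{main} gives $\hat R(S_p^n)\le Cn$.

Now let $p>2$, and use the ordinary trace. Running the algorithm for $S_2^n$ loses a factor of at most $n^{1/2-1/p}$, which gives the upper bound. By symmetry, the John ellipsoid is the Frobenius unit ball, of volume at most $(C/n)^d$. The operator norm ball of radius $4\sqrt n$ has Gaussian measure at least $1/2$, hence volume at least $1/2$. Since $B$ contains the operator norm ball of radius $n^{-1/p}$, we get $\vr(S_p^n)\ge cn^{1/2-1/p}$. Theorem~\ref{lower} gives the lower bound.
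\end{proof}

\begin{remark}\label{necessary}
The exponent $6$ in Theorem~\ref{main} cannot be lowered below $1/2$. Let $d=q^2\ge4$ and $\|x\|=\max\{\|x\|_\infty,\|x\|_1/q\}\le|x|$. Sudakov's inequality covers $B$ by fewer than $e^{k/8}$ Euclidean balls of radius $Cq\sqrt{(\log d)/k}$. So $F_k\le C\sqrt{d\log d}$ for every $k$, by Lemma~\ref{local}. On the other hand, $B$ contains a product of $q$ simplices with $q$ vertices each. Request this product. Then, in each simplex, repeatedly force the player's largest coordinate to vanish, until one vertex remains. This costs at least $q\sum_{j=2}^q1/j\ge c\sqrt d\log d$.
\end{remark}

\section{The Assouad Threshold for Nested Ball Chasing}

Here the requests are nested closed balls in a metric space, and the player starts at an arbitrary point $x_0$. The Assouad dimension is the infimum of those $\rho$ for which, for some constant $K$, every ball of radius $R$ can be covered by $K(R/r)^\rho$ balls of radius $r$ whenever $0<r<R$.

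\begin{proof}[Proof of Theorem~\ref{assouad}]
\textbf{Dimension below One.}
Fix admissible $K$ and $\rho<1$. Stay at $x_0$ while it is feasible. Afterwards, intersect each request with the open ball $B(x_0,R)$, where $R\in2^{\mathbb Z}$ is least such that the intersection is nonempty. When forced to move, go to a point of this intersection whose distance is at most twice the infimal one.

Consider a phase in which $R$ is fixed, and let $0<r\le R$. After a move from $x$ of length greater than $2r$, all later positions in the phase are more than $r$ away from $x$. The starting points of such moves are therefore $r$-separated, so there are at most $K(2R/r)^\rho$ of them. Integrating over $r$ bounds the cost of the phase by $C_{K,\rho}R$. The radii sum to at most four times the offline cost, so the ratio is finite.

\medskip\noindent\textbf{Defining the Metric Space.}
Let $\rho\ge1$ and $\beta=2^{1/\rho}\le2$. For distinct nonnegative integers, put $u(a,b)=\beta^i$, where $i\ge0$ is the highest position at which their binary expansions differ. This is an ultrametric of Assouad dimension $\rho$.

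As in \citet{Pap}, we use distant points as centers for the requests. For $h\ge1$, let $H=2^h$, and consider the integer intervals $P_h=[0,2^h)$ and $Z_h=[2^H,2^{H+1})$. Index the points of $Z_h$ as $z_S$ with $S\subseteq P_h$. Define $\tilde u$ by adding $1$ to the distance between $z_S$ and each $a<2^H$ with $a\notin S$. For distinct $a,b,c$,
\[
\tilde u(a,c)\le\max\{u(a,b),u(b,c)\}+1\le\tilde u(a,b)+\tilde u(b,c).
\]
So $\tilde u$ is a metric. It has Assouad dimension $\rho$, since $u\le\tilde u\le2u$. Its closed ball of radius $\beta^H$ around $z_S$ is exactly $S\cup Z_h$.

\medskip\noindent\textbf{Bounding the Competitive Ratio.}
Start at $0$, and repeatedly request $S\cup Z_h$, where $S$ is the set of unvisited points of $P_h$. Stop when $S$ is empty or the player enters $Z_h$. The offline cost is at most $2\beta^h$, while entering $Z_h$ costs at least $\beta^H$. A player who instead visits all of $P_h$ makes at least $2^{h-i}-1$ moves of length at least $\beta^i$, for each $0\le i<h$. It therefore pays at least
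\[
\sum_{i=0}^{h-1}2^{h-i-1}(\beta^i-\beta^{i-1})\ge\tfrac12(1-1/\beta)\,h\beta^h.
\]
In both cases the ratio tends to infinity with $h$.
\end{proof}

\end{document}
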